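# THE LENGTH OF AVERAGED TRAJECTORIES OF PROXIMAL METHODS AND NON-EXPANSIVE MAPPINGS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

It is proved that a bounded orbit of a non-expansive mapping in an $n$-dimensional normed space, when averaged twice, has length at most the diameter of the orbit times a constant depending only on $n$. A similar bound holds for proximal methods on solvable convex skew-symmetric equilibrium problems in $\mathbb R^n$, however degenerate (for the predictive method, under a Lipschitz-type condition and a restriction on the step). One averaging does not suffice, even in the plane.

## 1. STATEMENT OF THE PROBLEM

We study methods for finding an equilibrium

$$v^*\in\operatorname{Argmin}\{\Phi(w,v^*):w\in\Omega\}. \tag{1.1}$$

Throughout, $\Omega\subseteq\mathbb R^n$ is closed and convex, $\Phi$ is continuous on $\Omega\times\Omega$ and convex in its first variable, and a solution exists. We also assume skew-symmetry:

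$$\Phi(w,w)-\Phi(v,w)-\Phi(w,v)+\Phi(v,v)\ge0\qquad\forall\,v,w\in\Omega. \tag{1.2}$$

This setting includes convex minimization, convex–concave saddle problems and monotone variational inequalities.

Antipin [1] considered two processes with a constant step $\alpha>0$. The implicit process is

$$v^{k+1}=\operatorname{argmin}\{\tfrac12|w-v^k|^2+\alpha\Phi(w,v^{k+1}):w\in\Omega\}, \tag{1.3}$$

and the predictive process is

$$\begin{aligned}u^k&=\operatorname{argmin}\{\tfrac12|w-v^k|^2+\alpha\Phi(w,v^k):w\in\Omega\},\\ v^{k+1}&=\operatorname{argmin}\{\tfrac12|w-v^k|^2+\alpha\Phi(w,u^k):w\in\Omega\}.\end{aligned} \tag{1.4}$$

The latter contains the extragradient method. Whenever it is used, we assume that

$$|\Phi(w,v)-\Phi(w',v)-\Phi(w,v')+\Phi(w',v')|\le L|w-w'|\,|v-v'|,\qquad \kappa=\alpha L<1. \tag{1.5}$$

In [1], where (1.2) is required only when $v$ is a solution, equilibria are classified as sharp, strongly convex or degenerate. In the degenerate case no estimate is given, and convergence can be arbitrarily slow. Later estimates of the distance to a solution need a regularity condition, whose constants depend on the problem [2]. Without such a condition one can bound the gap of the averaged iterates [3] or the residual of the last iterate [4]. Neither bound limits how far the approximations will still travel.

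For convex minimization there is a limit of this kind. Gradient and proximal trajectories in $\mathbb R^n$ have length at most $C_n|v^0-v^*|$, whatever the function [5–7]. The reason is that they are *self-contracted*: the distance to any later point of the trajectory does not increase. Bounded self-contracted curves have finite length in every finite-dimensional norm [8]; see also [9]. Trajectories of equilibrium problems rotate, so this theory does not apply to them.

The usual remedy for rotation is averaging. For a sequence $x_0,x_1,\dots$ put

$$\bar x_k=\frac{x_0+\dots+x_{k-1}}k,\qquad \hat x_k=\frac{\bar x_1+\dots+\bar x_k}k .$$

By Baillon's theorem [10], the means $\bar x_k$ of a bounded orbit of a non-expansive mapping in Hilbert space converge weakly. A quantitative form, in terms of metastability, is given in [11]. For *linear* contractions there are square-function and variation inequalities [12, 13]. We know of no earlier length estimate for the means of general non-linear mappings.

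Our purpose is to prove one. Let $N(\varepsilon)$ be the largest number of pairs $k_1<k_1'\le k_2<k_2'\le\cdots$ with $|\bar x_{k_i}-\bar x_{k_i'}|\ge\varepsilon$. We shall establish

$$\sum_{j\ge0}\operatorname{diam}\{\bar x_k:2^j\le k\le2^{j+1}\}\le C_nB, \tag{1.6}$$

$$\sum_{k\ge1}|\hat x_{k+1}-\hat x_k|\le C_nB, \tag{1.7}$$

$$N(\varepsilon)\le C_n\frac B\varepsilon\ln\Big(2+\frac B\varepsilon\Big). \tag{1.8}$$

Here and below, $C_n$ denotes constants depending only on $n$. The estimates hold in three cases:

- for a bounded orbit of a non-expansive mapping in any $n$-dimensional normed space, with $B$ the diameter of the orbit;
- for process (1.3), with $B=2|v^0-v^*|$;
- for process (1.4), with $B=28(1-\kappa^2)^{-3/4}|v^0-v^*|$.

No growth condition or differentiability is assumed.

## 2. EQUILIBRIUM PROBLEMS WITH LONG TRAJECTORIES

Three examples explain the form of (1.6)–(1.8). They apply to both processes, with $\alpha=1$ and no constraints. In the first and third, we identify $\mathbb R^2$ with $\mathbb C$ and take $v^0=1$ and $\Phi(w,v)=\langle F(v),w\rangle$. Then (1.2) means that $F$ is monotone. The letter $c$ denotes positive absolute constants.

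1. *Saddle problems: the logarithm in* (1.8) *is necessary*

Let $F(z)=i\lambda z$, which corresponds to a bilinear game. As $\lambda\to0$ and $\lambda k\to t$, we have $|\bar v^k|\to2|\sin(t/2)|/t$. On $[2l\pi,(2l+1)\pi]$ this function passes from $0$ to $2/((2l+1)\pi)$. Hence, for small $\varepsilon$ and sufficiently small $\lambda$,

$$N(\varepsilon)\ge\sum_{l\ge1}\Big\lfloor\frac1{(2l+1)\pi\varepsilon}\Big\rfloor\ge\frac c\varepsilon\ln\frac1\varepsilon .$$

2. *Quadratic minimization: the constant depends on the dimension*

As in the lower bounds for gradient descent in [14], we use widely separated eigenvalues. Let $\Phi(w,v)=\frac12\sum_{l=1}^nQ^{-2l}w_l^2$ and $v^0=(1,\dots,1)$, where $Q$ is a power of two. At $k=Q^{2l+1}$, $0\le l\le n$, both means tend, as $Q\to\infty$, to the vector with $l$ zeros followed by $n-l$ ones. The left-hand sides of (1.6) and (1.7) are therefore at least $n-o(1)$, while $|v^0-v^*|=\sqrt n$. Thus $C_n\ge c\sqrt n$.

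3. *Degenerate equilibrium: the second averaging is necessary*

Put $s(\rho)=\min\{(\rho-1)_+,2\}$, $\chi(\rho)=\min\{(\rho-2)_+,1\}$ and

$$P(z)=i\chi(|z|)z+3s(|z|)z/|z|,\qquad P(0)=0.$$

In the polar frame, the symmetric part of the Jacobian has diagonal entries $3s'$ and $3s/\rho$, and off-diagonal entry $\rho\chi'/2$. The last is non-zero only for $2<\rho<3$. There it is at most $3/2$, and both diagonal entries are at least $3/2$. So $P$ is monotone. It is also Lipschitz with constant $7$.

Define $\rho_0=1$, $\lambda_j=0.01e^{-1/\rho_{j-1}}$, $\rho_j=\lambda_j\rho_{j-1}$ and

$$F(z)=\sum_{j\ge1}\lambda_j\rho_jP(z/\rho_j).$$

Since $\lambda_{j+1}\le\lambda_j^2$, this monotone operator has Lipschitz constant less than $0.03$. Its only zero is $0$. By Section 3, $|v^k|$ decreases to $0$, and each step changes $v^k$ by less than $0.04|v^k|$.

Fix a large $j$ and write $\rho=\rho_{j-1}$, $\lambda=\lambda_j$. For $\rho/8\le|z|\le\rho$ we have $F(z)=(i\lambda+O(\lambda^2))z$. Hence

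$$v^{k+1}=(1-i\lambda+O(\lambda^2))v^k\qquad\text{when }\rho/4\le|v^k|\le\rho/2 .$$

Crossing this ring takes at least $c\lambda^{-2}$ steps, each of length at least $c\lambda\rho$. Since $\rho/\lambda\to\infty$, the trajectory has infinite length.

So does the sequence of its first means. Put $u^k=v^{k+1}$ in the case of (1.3). Monotonicity and the inequality $|v^{k+1}-u^k|\le|v^k-u^k|$ give

$$2\langle F(w),u^k-w\rangle\le2\langle v^k-v^{k+1},u^k-w\rangle\le|v^k-w|^2-|v^{k+1}-w|^2 .$$

Average over the first $k$ steps, and choose $|w|=\rho/2$ with $iw$ directed along the mean $\bar u^k$. This gives $\lambda\rho|\bar u^k|=O(1/k+\lambda^2)$. Also $|\bar v^k-\bar u^k|=O(k^{-1/2})$, by (3.5) below.

Consequently, for $\lambda^{-3/2}\le k\le c\lambda^{-2}$ we have $|\bar v^k|=o(\rho)$ and $|v^k|\ge\rho/4$. Over this range, the increments $|\bar v^{k+1}-\bar v^k|=|v^k-\bar v^k|/(k+1)$ sum to at least $c\rho\ln(1/\lambda)\ge c$. This happens for every large $j$, so their series diverges.

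## 3. PROXIMAL METHODS AS ALMOST NON-EXPANSIVE PROCESSES

The step of process (1.4) need not be a non-expansive mapping. We show that the total expansion along the tail of a trajectory is nevertheless small. Put

$$a_k=v^k-u^k,\qquad b_k=v^{k+1}-u^k,\qquad g_k=a_k-b_k,\qquad R_0=|v^0-v^*|,$$

where $v^*$ is any solution. For (1.3), take $u^k=v^{k+1}$ and $\kappa=0$.

The optimality condition for $v^{k+1}$ is

$$\alpha[\Phi(w,u^k)-\Phi(v^{k+1},u^k)]\ge\langle g_k,w-v^{k+1}\rangle\qquad\forall\,w\in\Omega. \tag{3.1}$$

For (1.4), the condition for $u^k$ also gives

$$\alpha[\Phi(v^{k+1},v^k)-\Phi(u^k,v^k)]\ge\langle a_k,b_k\rangle . \tag{3.2}$$

Adding these and using (1.5), we obtain

$$\alpha[\Phi(w,u^k)-\Phi(u^k,u^k)]\ge\langle g_k,w-u^k\rangle+|b_k|^2-\kappa|a_k||b_k| . \tag{3.3}$$

For (1.3), this is just (3.1). The choice $w=u^k$ shows that $|b_k|\le\kappa|a_k|$.

Write (3.3) for step $k$ with $w=u^l$ and for step $l$ with $w=u^k$. By (1.2),

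$$\langle g_k-g_l,u^k-u^l\rangle\ge|b_k|^2+|b_l|^2-\kappa(|a_k||b_k|+|a_l||b_l|).$$

We substitute this into the identity

$$|v^k-v^l|^2-|v^{k+1}-v^{l+1}|^2=2\langle g_k-g_l,u^k-u^l\rangle+|a_k-a_l|^2-|b_k-b_l|^2$$

and find that

$$|v^{k+1}-v^{l+1}|^2\le|v^k-v^l|^2+2\kappa(|a_k||b_k|+|a_l||b_l|). \tag{3.4}$$

The same calculation, with step $l$ replaced by the stationary step at $v^*$, gives

$$|v^{k+1}-v^*|^2+(1-\kappa^2)|a_k|^2\le|v^k-v^*|^2,\qquad\sum_k|a_k|^2\le\frac{R_0^2}{1-\kappa^2}. \tag{3.5}$$

As in [1], it follows that $v^k$ converges to a solution: every limit point is a solution by (3.3), and the distance to it does not increase.

For (1.4), we must still estimate the error term in (3.4). We do so by extending the residual monotonicity of [4] to non-differentiable $\Phi$.

By (3.1) and (1.5), the point $v^{k+1}$ minimizes

$$\alpha\Phi(w,v^{k+1})-\langle g_k,w\rangle+\kappa|b_k|\,|w-v^{k+1}|$$

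on $\Omega$. Hence $\alpha\Phi(\cdot,v^{k+1})$, extended by $+\infty$ outside $\Omega$, has a subgradient $r_{k+1}$ at $v^{k+1}$ with $|r_{k+1}-g_k|\le\kappa|b_k|$. In particular, $|r_{k+1}|\le3|a_k|$. For $k\ge1$,

$$\alpha[\Phi(u^k,v^k)-\Phi(v^k,v^k)]\ge-\langle r_k,a_k\rangle,$$

$$\alpha[\Phi(v^k,v^{k+1})-\Phi(v^{k+1},v^{k+1})]\ge\langle r_{k+1},g_k\rangle .$$

Add these two inequalities and (3.2). The left-hand side is non-positive by (1.2). Doubling the right-hand side and completing squares, we get

$$0\ge|r_{k+1}|^2-|r_k|^2+|r_k-a_k|^2+|b_k|^2-|r_{k+1}-g_k|^2 .$$

Thus $|r_{k+1}|^2+(1-\kappa^2)|b_k|^2\le|r_k|^2$. Together with (3.5), this yields

$$|r_k|^2\le\frac{9R_0^2}{(1-\kappa^2)k},\qquad\sum_{l\ge k}|b_l|^2\le\frac{9R_0^2}{(1-\kappa^2)^2k},\qquad\sum_{l\ge k}|a_l||b_l|\le\frac{3R_0^2}{(1-\kappa^2)^{3/2}\sqrt k}.$$

Summing (3.4) and taking square roots, we conclude that for $k,k'\ge2^j$ and $l\ge0$,

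$$|v^{k+l}-v^{k'+l}|\le|v^k-v^{k'}|+4R_0(1-\kappa^2)^{-3/4}2^{-j/4}. \tag{3.6}$$

For (1.3), the last term is absent.

## 4. SUMMABILITY OF THE RETURN DISTANCES

In Sections 4 and 5, $|\cdot|$ is an arbitrary norm on $\mathbb R^n$. We consider a sequence $x_0,x_1,\dots$ of diameter at most $R$ and numbers $\eta_j\ge0$ such that

$$|x_{k+l}-x_{k'+l}|\le|x_k-x_{k'}|+\eta_j\quad(k,k'\ge2^j,\ l\ge0),\qquad B:=R+\sum_{j\ge0}\eta_j<\infty . \tag{4.1}$$

This is a quantitative form of the notion of an almost non-expansive sequence [15].

For an integer shift $h$, put

$$D_j(h)=\sup_{k\ge2^j}|x_{k+|h|}-x_k| .$$

The triangle inequality and (4.1) give

$$D_{j+1}(h)\le D_j(h)\le R,\qquad D_j(h+h')\le D_j(h)+D_j(h'), \tag{4.2}$$

$$D_p(k-k')\le|x_k-x_{k'}|+\eta_j\qquad\text{if }2^j\le\min\{k,k'\}\le2^p. \tag{4.3}$$

Let

$$\mu_j=\min_{1\le h\le2^j}D_j(h)/h .$$

Clearly $\mu_{j+1}\le\mu_j$. By (4.2), any multiple of a minimizer that does not exceed $2^j$ is again a minimizer. We can therefore fix a minimizer $H_j\in(2^{j-1},2^j]$. We call

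$$\delta_j=D_j(H_j)=H_j\mu_j$$

the *return distance* on the time scale $2^j$. It measures how nearly the sequence repeats itself on that scale.

**Theorem 1.** *If a sequence in an $n$-dimensional normed space satisfies* (4.1), *then $\sum_j\delta_j\le C_nB$.*

We shall associate with each significant $\delta_j$ a shift whose displacement contracts by a fixed factor during some interval of time. Lemma 1 treats disjoint intervals. Lemma 2 limits the overlap of intervals with comparable $\delta_j$, and Lemma 3 treats very different $\delta_j$.

Put $\theta=1/100$ and $M=201^n$. By comparison of volumes, among any $M+1$ points of the unit ball there are two at distance at most $\theta$.

The weighted list in the next proof is adapted from Zolotov's argument for self-contracted curves [9].

**Lemma 1.** *Let $j_1<\dots<j_{N+1}$ and $1\le h_e\le2^{j_e}$, and suppose that for $e=1,\dots,N$,*

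$$D_{j_e}(h_e)>100\eta_{j_e},\qquad D_{j_{e+1}}(h_e)\le\tfrac34D_{j_e}(h_e).$$

*Then $\sum_eD_{j_e}(h_e)\le W^{M+1}R$, where $W=4(M+2)/\theta$.*

*Proof.* Write $\ell(e,f)=D_{j_e}(h_f)$, which is non-increasing in $e$. We run through the stages $e=N,N-1,\dots,1$ and keep a list $f_1>\dots>f_r\ge e$. The list is initially empty and has at most $M$ members between stages.

At stage $e$, put $\ell_s=\ell(e,f_s)$. For $s\le r$ and $s<s'\le M+2$ define

$$c_{ss'}=\begin{cases}\ell(f_{s'}+1,f_s),&s'\le r,\\ \ell_s,&s'>r,\end{cases}\qquad\Psi=\sum_{s=1}^rW^{-s}\sum_{s'=s+1}^{M+2}c_{ss'} .$$

Since $c_{ss'}\le\ell_s\le R$, we always have $0\le\Psi\le R$. By the choice of $W$, for any number $\ell$,

$$\text{if }\ell_{s'}\le2\ell\text{ for all }s'>s,\text{ the rows after row }s\text{ contribute at most }\theta\ell W^{-s}\text{ to }\Psi. \tag{4.4}$$

On passing from stage $e+1$ to stage $e$, append $e$ to the list. No existing entry decreases, and the new row adds at least $W^{-M-1}\ell(e,e)$ to $\Psi$. It now suffices to show that a list with $M+1$ members can be shortened without decreasing $\Psi$.

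*Case 1: $\ell_s\le(1-\theta)\ell_{s'}$ for some $s<s'$.* For this $s$, choose $s'>s$ with $\ell=\ell_{s'}$ largest. Replace the list by $f_1,\dots,f_{s-1},f_{s'}$. No entry in the first $s-1$ rows decreases. Every entry of row $s$ grows by at least $\theta\ell$. By (4.4), this compensates for the deleted rows.

*Case 2: $\ell_s>(1-\theta)\ell_{s'}$ for all $s<s'$.* Put $t=2^{j_e}$ and $z_s=x_{t+h_{f_s}}-x_t$. The vectors $z_s/\ell_s$ lie in the unit ball, so two of them, with $s<s'$, are within $\theta$ of each other. Writing $\ell=\ell_{s'}$, we have

$$|z_s-z_{s'}|\le|\ell_s-\ell|+\theta\ell\le\ell_s-\ell+3\theta\ell .$$

Also $\eta_{j_e}\le\theta\ell_{M+1}\le2\theta\ell$.

Let $f=f_{s'}$. Since $t+h_f\le2^{j_{f+1}}$, inequality (4.3) applies with $p=j_{f+1}$ to the shift $h_{f_s}-h_f$. Hence

$$c_{ss'}=D_{j_{f+1}}(h_{f_s})\le|z_s-z_{s'}|+\eta_{j_e}+D_{j_{f+1}}(h_f)\le\ell_s-\ell+5\theta\ell+\tfrac34\ell=\ell_s-\ell/5 .$$

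Delete the members in positions $s',\dots,M+1$. No remaining entry decreases, and $c_{ss'}$ grows by at least $\ell/5$. By (4.4), the deleted rows contributed at most $\theta\ell W^{-(s'-1)}\le\theta\ell W^{-s}$. This proves the lemma. □

Let $J=\{j:\delta_j>200\eta_j\}$. We say that $j\in J$ belongs to *class* $s\ge0$ if $2^{-s-1}R<\delta_j\le2^{-s}R$. Put

$$S_j=\{h:1\le h\le2^j,\ \delta_j/2\le D_j(h)\le3\delta_j\}.$$

Let $q_j$ be the least $q>j$ such that $D_q(h)\le\delta_j/4$ for some $h\in S_j$. If there is none, put $q_j=\infty$.

**Lemma 2.** *Any integer $q$ lies in at most $M$ of the intervals $[j,q_j]$ with $j$ in a given class.*

*Proof.* Let $\delta=2^{-s}R$ be the upper limit of the class. Among the indices in question, consider those of a fixed parity with $j\le q-2$. Put $t=2^{q-1}$. Since $t-H_j\ge2^j$, each point $x_{t-H_j}$ lies within $\delta$ of $x_t$.

Let $i<j$ be two such indices and $h=H_j-H_i$. Then $H_j/2<h\le2^j$, so

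$$\delta_j/2\le h\mu_j\le D_j(h)\le\delta_j+\delta_i\le3\delta_j .$$

Thus $h\in S_j$. Since $j<q-1<q_j$, we have $D_{q-1}(h)>\delta_j/4$. By (4.3),

$$|x_{t-H_i}-x_{t-H_j}|>\delta_j/4-\eta_j>\delta/10 .$$

By comparison of volumes, there are at most $21^n$ such points. The total number of indices is at most $2\cdot21^n+2\le M$. □

If $q_j<\infty$, fix $h_j\in S_j$ with $D_{q_j}(h_j)\le\delta_j/4$. Let $p_j$ be the least $p>j$ with $D_p(h_j)\le3\delta_j/8$. Then $p_j\le q_j$.

For $j<p<p_j$, consider the chord that *ends* at time $2^p$:

$$z_j(p)=x_{2^p}-x_{2^p-h_j}.$$

Since $2^p-h_j\ge2^{p-1}\ge2^j$, inequality (4.3) gives

$$0.37\delta_j\le|z_j(p)|\le D_{p-1}(h_j)\le3\delta_j . \tag{4.5}$$

The *direction* of a vector $z\ne0$ is $z/|z|$. The next lemma says that if a short chord and a long chord have nearly the same direction, the short one cannot contract unless the long one loses a fixed fraction of its own length.

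**Lemma 3.** *Let $i,j\in J$ with $q_i,q_j<\infty$ and $\delta_j\ge1000\delta_i$, and let $\max\{i,j\}<p<\min\{p_i,p_j\}$. If the directions of $z_i(p)$ and $z_j(p)$ differ by at most $\theta$, then*

$$D_{p-1}(h_j)-D_{q_i}(h_j)\ge3\cdot10^{-5}\delta_j .$$

*Proof.* Put $t=2^p$, $z=z_i(p)$, $m=\lfloor\delta_j/(1000\delta_i)\rfloor\ge1$ and

$$y_l=x_t-x_{t-h_j+lh_i},\qquad0\le l\le m .$$

Then $y_0=z_j(p)$, and all the indices involved are at least $2^i$. Therefore $|y_l-y_0|\le3l\delta_i\le\theta|y_0|$. It follows that $|y_l|\ge|z|$, and that the direction of $y_l$ is within $2\theta$ of that of $y_0$, hence within $3\theta$ of that of $z$. So

$$|y_l-z|\le|y_l|-(1-3\theta)|z| .$$

Now $y_l-z=x_{t-h_i}-x_{t-h_j+lh_i}$. Increasing both indices by $h_i$ turns this vector into $y_{l+1}$. By (4.1) and (4.5),

$$|y_{l+1}|\le|y_l|-0.97\cdot0.37\,\delta_i+\eta_i\le|y_l|-0.35\delta_i .$$

Using (4.2) and (4.3), we obtain

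$$\begin{aligned}D_{q_i}(h_j)&\le D_{q_i}(h_j-mh_i)+mD_{q_i}(h_i)\\&\le|y_m|+\eta_i+m\delta_i/4\le|y_0|-0.09\,m\delta_i .\end{aligned}$$

It remains to note that $|y_0|\le D_{p-1}(h_j)$ and $m\delta_i\ge\delta_j/2000$. □

*Proof of Theorem* 1. The indices outside $J$ contribute at most $200\sum\eta_j$. By Lemma 2, each class contains at most $M$ indices with $q_j=\infty$, so these contribute at most $2MR$. Let $I$ be any finite set of the remaining indices.

Put $A=10^6M$. We say that $i\in I$ is *attached* to $j\in I$ if $\delta_i\le\delta_j/A$ and the hypotheses of Lemma 3 hold for some $p=p(i,j)$. An index attached to no other is called *free*.

Fix $j$, and consider the indices $i$ of one class that are attached to it. Each interval $[p(i,j)-1,q_i]$ lies in $[i,q_i]\cap[j,\infty)$. By Lemma 2, these intervals cover any integer at most $M$ times. On each of them, the non-increasing function $q\mapsto D_q(h_j)$ loses at least $3\cdot10^{-5}\delta_j$. Its total loss on $[j,\infty)$ is at most $3\delta_j$. Hence there are at most $10^5M$ such indices.

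Summing over the classes gives

$$\sum_{i\text{ attached to }j}\delta_i\le10^5M\cdot\frac{3\delta_j}A\le\frac{\delta_j}2,$$

and consequently

$$\sum_{j\in I}\delta_j\le2\sum_{j\text{ free}}\delta_j . \tag{4.6}$$

Put $G=\lceil\log_2A\rceil+1$ and $K=M^2G+2$. We claim that no integer $q$ lies in more than $K$ intervals $[j,p_j]$ with $j$ free.

Otherwise, more than $M^2G$ of these indices satisfy $j\le q-2$. By Lemma 2, they occupy more than $MG$ classes. We can thus select $M+1$ of them from distinct classes that are congruent modulo $G$. Their return distances differ pairwise by a factor of at least $A$. Two of their chords $z_j(q-1)$ have directions within $\theta$, so one selected index is attached to another. This contradiction proves the claim.

By greedy colouring in order of left endpoints, the intervals $[j,p_j]$ with $j$ free split into at most $K$ families of disjoint intervals. For each of these indices,

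$$D_j(h_j)\ge\delta_j/2>100\eta_j,\qquad D_{p_j}(h_j)\le\tfrac34D_j(h_j).$$

Lemma 1 therefore applies to each family, with $j_{N+1}$ the right endpoint of its last interval. By (4.6),

$$\sum_{j\in I}\delta_j\le4KW^{M+1}R .$$

Since $I$ was arbitrary, the theorem follows. □

## 5. CONVERGENCE OF THE MEANS

We now pass from return distances to averages.

**Theorem 2.** *If a sequence in an $n$-dimensional normed space satisfies* (4.1), *then its means satisfy* (1.6), (1.7) *and* (1.8). *The constant does not depend on the norm, and one can take $C_n\le\exp(\exp(Cn))$ with an absolute constant $C$.*

*Proof.* Put $\omega_j=2^j\mu_j\le2\delta_j$. By Theorem 1, $\sum\omega_j\le C_nB$. Introduce the moving averages

$$y^j_t=\frac1{H_j}\sum_{l=0}^{H_j-1}x_{t+l}.$$

They satisfy

$$|y^j_{t+1}-y^j_t|\le\mu_j\quad(t\ge2^j),\qquad|y^{j+1}_t-y^j_t|\le3\omega_j\quad(t\ge2^{j+1}). \tag{5.1}$$

The first inequality holds because $y^j_{t+1}-y^j_t=(x_{t+H_j}-x_t)/H_j$. For the second, consider the average of $x_{t+l+l'}$ over $0\le l<H_j$ and $0\le l'<H_{j+1}$. It is within $H_{j+1}\mu_j$ of $y^j_t$ and within $H_j\mu_{j+1}$ of $y^{j+1}_t$.

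Next we estimate sums over blocks of arbitrary length. Let

$$E_j=\sup\Big\{\Big|\sum_{l=0}^{m-1}x_{t+l}-my^j_t\Big|:t\ge2^j,\ 0\le m\le2^{j+1}\Big\}.$$

Split a block into an initial piece of length less than $H_j$, followed by complete pieces of length $H_j$. By (5.1), the complete pieces contribute at most $m^2\mu_j\le4\cdot2^j\omega_j$. The initial piece is empty if $j=0$, and otherwise contributes at most $E_{j-1}+3\cdot2^j\omega_{j-1}$. Hence

$$\gamma_j:=2^{-j}E_j\le10\sum_{i\le j}2^{i-j}\omega_i,\qquad\sum_j\gamma_j\le20\sum_j\omega_j . \tag{5.2}$$

*Proof of* (1.6). Put

$$\xi_j=y^j_{2^j},\qquad\beta_j=|\bar x_{2^j}-\xi_j|,\qquad\sigma_j=\max_{2^j\le k\le2^{j+1}}|\bar x_k-\xi_j| .$$

By (5.1), $|\xi_{j+1}-\xi_j|\le4\omega_j$. The identity

$$k(\bar x_k-\xi_j)=2^j(\bar x_{2^j}-\xi_j)+\sum_{2^j\le l<k}(x_l-\xi_j)$$

gives

$$\sigma_j\le\beta_j+\gamma_j,\qquad\beta_{j+1}\le\tfrac12(\beta_j+\gamma_j)+4\omega_j .$$

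Since $\beta_0\le R$, summation and (5.2) yield $\sum\sigma_j\le C_nB$. The $j$-th diameter $o_j$ in (1.6) is at most $2\sigma_j$, so (1.6) follows.

*Proof of* (1.7). For $2^j\le k<2^{j+1}$,

$$(k+1)|\hat x_{k+1}-\hat x_k|\le\frac1k\sum_{l=1}^k|\bar x_{k+1}-\bar x_l|\le\sum_{i\le j}2^{i+1-j}o_i .$$

The sum of $1/(k+1)$ over this range of $k$ is at most $1$. The length in (1.7) is therefore at most $4\sum o_i$.

*Proof of* (1.8). We may assume $\varepsilon\le R$, since otherwise $N(\varepsilon)=0$. Put $s=\lceil\log_2(4R/\varepsilon)\rceil$. Form a grid from all $k\le2^s$ and, for each $j\ge s$, the multiples of $2^{j-s}$ in $[2^j,2^{j+1}]$.

Since $|\bar x_{k+1}-\bar x_k|\le R/(k+1)$, rounding $k$ down to the grid changes $\bar x_k$ by at most $\varepsilon/4$. Thus $\varepsilon N(\varepsilon)/2$ does not exceed the length of the sequence $\bar x_k$ restricted to the grid. The part with $k\le2^s$ has length at most $sR$.

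Let $k$ and $k+m$, with $m=2^{j-s}$, be neighbouring grid points in $[2^j,2^{j+1}]$. Then

$$\bar x_{k+m}-\bar x_k=\frac m{k+m}\Big(\frac1m\sum_{l=0}^{m-1}x_{k+l}-\bar x_k\Big).$$

Compare the block mean successively with $y^{j-s}_k$, $y^j_k$, $\xi_j$ and $\bar x_k$. The norm of the expression in brackets is at most

$$\gamma_{j-s}+3\sum_{i=j-s}^{j-1}\omega_i+\omega_j+\sigma_j .$$

For fixed $j$, the factors $m/(k+m)$ sum to at most $1$. The total length along the grid is therefore at most $C_nsB$, which gives (1.8).

All the constants obtained are bounded by an absolute multiple of $KW^{M+1}$, where $M=201^n$. This gives the stated bound on $C_n$. □

## 6. ESTIMATES FOR DEGENERATE EQUILIBRIA AND FIXED POINTS

We return to problem (1.1) and the Euclidean norm.

**Theorem 3.** *Let $\Omega\subseteq\mathbb R^n$ be closed and convex, let $\Phi$ be continuous, convex in its first variable and satisfy* (1.2), *and let $v^*$ be a solution of* (1.1). *Suppose that $v^k$ satisfies either* (1.3), *or* (1.4) *under condition* (1.5). *Then $v^k$, $\bar v^k$ and $\hat v^k$ converge to the same equilibrium, and* (1.6)–(1.8) *hold for $x_k=v^k$, with*

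$$B=2|v^0-v^*|\ \text{ for (1.3)},\qquad B=28(1-\kappa^2)^{-3/4}|v^0-v^*|\ \text{ for (1.4)}.$$

*Proof.* Convergence of $v^k$ was shown in Section 3, and the means have the same limit. By (3.5), the diameter of the trajectory is at most $2R_0$.

For (1.3), condition (4.1) holds with $\eta_j=0$. For (1.4), it holds by (3.6) with $\eta_j=4R_0(1-\kappa^2)^{-3/4}2^{-j/4}$. The sum of these numbers is less than $26R_0(1-\kappa^2)^{-3/4}$. Theorem 2 now applies. □

**Theorem 4.** *If $X$ is a subset of an $n$-dimensional normed space, $T:X\to X$ is non-expansive and the orbit $x_k=T^kx_0$ is bounded, then* (1.6)–(1.8) *hold with $B$ equal to the diameter of the orbit. If $Tx^*=x^*$, one can take $B=2|x_0-x^*|$.*

*Proof.* The orbit satisfies (4.1) with $\eta_j=0$. If $x^*$ is a fixed point, the orbit lies in the ball with centre $x^*$ and radius $|x_0-x^*|$. □

Theorem 4 covers the proximal point, Krasnosel'skii–Mann and Douglas–Rachford iterations with constant parameters, whenever a fixed point exists. It also covers mappings that are non-expansive in the maximum norm and have bounded orbits.

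The true growth of $C_n$ is not determined here: Section 2 gives $C_n\ge c\sqrt n$, while the upper bound is doubly exponential. For fixed $n\ge2$, the examples show that the order in $\varepsilon$ of (1.8) is exact, and that $\hat x_k$ in (1.7) cannot be replaced by $\bar x_k$ or $x_k$.
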